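# TAS: Transformation-Agnostic Smoothing for Certifying Unforeseen Blur and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing certificates for semantic transformations usually require the attack to be named in advance. We give a single smoothing distribution, **TAS**, that certifies the general degradation model $x\mapsto k*x+\delta$. The adversary may choose any filter $k$ of width $w$, and any law for a stationary noise field $\delta$ of amplitude $r$ and dependence range $w$. TAS applies a blur of width $O(w)$ and noise of amplitude $O(r)$, whatever the number $d$ of pixels. Treating $\delta$ as an $\ell_2$ perturbation would require amplitude of order $r\sqrt d$. The main ingredient is a random field whose cumulants of all orders can be varied freely, so that adding adversarial noise becomes a shift of parameters.

We also prove limits that hold for every smoothing scheme. If the image may not be blurred, the optimal noise amplitude is $\Theta(rw^2)$. No noise with exponential tails works at all image sizes. Once the attack noise may depend on pixel intensity, no smoothing of bounded distortion does.

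## 1 Introduction

Image classifiers lose accuracy under blur and noise [8], and an adversary can optimize both the blur kernel [9] and the noise distribution [10]. Randomized smoothing [2] gives guarantees for arbitrary classifiers, but its norm-based form suits these attacks poorly. A corruption that moves each of $d$ pixels by $r$ has norm $r\sqrt d$, and certifying all such perturbations takes per-pixel noise of that order [11, 12].

The TSS framework of Li et al. [1] avoids this cost by smoothing over the parameters of the attack. It certifies Gaussian blur, brightness, contrast, translation, and their composition. Li et al. also observe that the resulting models resist corruptions they were not designed for, such as motion and defocus blur. That observation comes with no guarantee, and they leave its study open. *Can one smoothing distribution certify every blur and every noise law, at a cost that does not grow with the image?*

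We show that it can, for shift-invariant blur and stationary, locally dependent noise. The difficulty is that a large image reveals the law of its noise almost exactly, including all joint statistics of nearby pixels. The smoothing must therefore draw the *law* of its noise at random, in a way that hides a change in infinitely many statistics. Our contributions are as follows.

1. We certify all such filters and noise laws, and their composition, with distortion independent of the image size (Theorem 1). The result is exact on the pixel grid.
2. For bounded noise, we make the probability that the smoothed classifier fails exponentially small (Theorem 3). We also give an exact linear-time sampler for the smoothing noise (Lemma 5).
3. We prove a matching lower bound for blur-free smoothing, and show that heavy tails and signal-independent attack noise are both needed (Theorem 4).

The results are theoretical. The constants are large and unoptimized, and we report no experiments.

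## 2 Background

**Randomized Smoothing.** A *smoothing* is a randomized map $S$ on images. Given a base classifier $h$, possibly randomized, set $q(y|x)=\mathbb P(h(S(x))=y)$ and $g(x)=\arg\max_y q(y|x)$. A certificate turns a lower bound on $q(y|x)$, obtained by sampling, into a guarantee on attacked inputs.

**Resolvable Transformations.** Li et al. call $\phi$ resolvable if $\phi(\phi(x,\alpha),\theta)=\phi(x,\gamma_\alpha(\theta))$ for a regular map $\gamma_\alpha$. An attack then changes only the distribution of the smoothing parameter $\theta$, and the Neyman–Pearson lemma applies in parameter space. We use this idea with infinitely many parameters and with equality in law.

## 3 Threat Model & TAS Overview

Images are elements of $\mathbb R^\Lambda$, where $\Lambda=(\mathbb Z/n\mathbb Z)^2$ and $d=n^2$. Convolution is periodic, and values are neither clipped nor rounded. We write $|u|$ for the sup-norm distance from $u$ to $0$ in $\mathbb Z^2$ or a torus, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. Fourier transforms use $e^{i\langle\xi,y\rangle}$. The standard normal distribution function is $\Phi$, with $\Phi^{-1}(p)=-\infty$ for $p\le0$.

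### 3.1 Threat Model and Certification Goal

Fix positive integers $\ell\mid w\mid n$ and reals $r,c_0>0$. Cut $\Lambda$ into $w\times w$ blocks indexed by $\mathbb B=(\mathbb Z/(n/w)\mathbb Z)^2$, and let $x_b$ be the restriction of $x$ to block $b$. Blocks $b,b'$ are *adjacent* if $|b-b'|=1$.

**Definition 1 (Attack).** An attack $\alpha=(k,\delta)$ consists of a filter $k:\mathbb Z^2\to\mathbb R$ and a random image $\delta$, and acts by $\phi(x,\alpha)=k*x+\delta$. It has *severity at most* $t\in(0,1]$ if:

- **(A1)** $k=e^ck_0$, where $|c|\le tc_0$, $\sum_uk_0(u)=1$ and $\sum_u|k_0(u)|(e^{\|u\|_1/\ell}-1)\le t/2$.
- **(A2)** The law of $\delta$ is invariant under shifts by multiples of $w$. Its restrictions to two disjoint sets of blocks are independent whenever no block of one set is adjacent to a block of the other.
- **(A3)** $\mathbb E\exp(\|\delta_b\|/(trw))\le2$.

At $t=1$, (A1) admits every probability kernel supported in $\|u\|_1\le\ell/3$, hence every motion or defocus blur of that size. For suitable $\ell$ it also admits Gaussian blur, sharpening, and interpolated subpixel translation.

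In (A3), $\|\delta_b\|/w$ is the root mean square of the block, so $r$ is a per-pixel amplitude. The noise may be a brightness shift, a periodic pattern, white or colored noise, or randomly placed streaks.

The adversary chooses $k$ and the law of $\delta$ knowing $x$ and $h$, but does not choose the realization of $\delta$. Our goal is to bound $q(y|\phi(x,\alpha))$ for all attacks at once, using only $q(y|x)$. There are two challenges.

- **(C1)** An attack can create exact zeros in the spectrum of the image or in the characteristic function of the noise. The smoothing must already have these zeros.
- **(C2)** The attack noise has infinitely many joint cumulants. Randomizing all of them must leave a genuine probability distribution, however large $d$ is.

### 3.2 Framework Overview

Let $\Lambda_\ell\subseteq\Lambda$ be the subgrid of spacing $\ell$.

**Theorem 1.** *For all $\beta\in(0,\frac12)$ and $c_0>0$ there is a constant $C$ with the following property. For all $\ell,w,n,r$ there are a random kernel $K$ and an independent random field $N$ on $\Lambda_\ell$ satisfying*
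$$0\le K(u)\le C\ell^{-2}(1+|u|/\ell)^{-24},\qquad \sum_uK(u)\ge\frac1C,\qquad (\mathbb EN_p^2)^{1/2}\le Cr(w/\ell)^2,$$
*such that the smoothing $S(x)=(K*x)|_{\Lambda_\ell}+N$ obeys*
$$\mathbb E_\delta\,q(y|\phi(x,\alpha))\ \ge\ \Phi\big(\Phi^{-1}(q(y|x)-\beta)-\sqrt2\,t\big)-\beta\tag{1}$$
*for every $h$, $x$, $y$ and every attack of severity at most $t$.*

*If only noise attacks ($k$ the identity) are considered, (1) holds for a smoothing $S(x)=x+N$ with $(\mathbb EN_p^2)^{1/2}\le Crw^2$.*

The choice $\ell=w$ gives the statement in the abstract. The kernel $K$ is band-limited, so passing to $\Lambda_\ell$ loses nothing from $K*x$.

For example, take $\beta=10^{-4}$ and $q(y|x)=0.999$. Then the right side of (1) is about $0.95$ at $t=1$. When $\delta$ is deterministic, (1) is a worst-case certificate for $g$. Section 6.4 gives the corresponding guarantee for random $\delta$.

## 4 TAS: Transformation-Agnostic Smoothing Based Certification

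Let $\theta=(\theta^B,\theta^N)$ be a pair of countable families of independent standard Gaussians. Let $S_\theta$ be a family of smoothings, defined at least on a set $\mathcal G$ of *good* parameters with $\mathbb P(\mathcal G)\ge1-\beta$. TAS applies $S_\theta$ with $\theta$ conditioned on $\mathcal G$.

**Definition 2 (Resolvable in law).** An attack $\alpha$ is *resolvable in law at cost* $\mu$ if there is a measurable map
$$\gamma_\alpha(\theta)=\big(\theta^B+v^B,\ \theta^N+v^N(\theta^B)\big),\qquad\|v^B\|^2+\|v^N(\theta^B)\|^2\le\mu^2,$$
such that $S_\theta(\phi(x,\alpha))$ and $S_{\gamma_\alpha(\theta)}(x)$ have the same law for all $x$ and all $\theta\in\mathcal G$.

**Theorem 2.** *If $\alpha$ is resolvable in law at cost $\mu$, then (1) holds with $\mu$ in place of $\sqrt2\,t$.*

Both the blur and the noise are built from one density. Its bounded spectrum addresses (C1), and its heavy tails leave room for the perturbations needed in (C2).

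**Lemma 1.** *There is a smooth even probability density $\rho$ on $\mathbb R$, comparable to $(1+|y|)^{-24}$, such that $\hat\rho$ vanishes outside $[-1,1]$ and $|\rho^{(j)}|\le\rho$ for all $j$.*

Appendix A proves both statements. Write $\rho_\sigma(y)=\rho(y/\sigma)/\sigma$ and $m_j=(-1)^j\rho_\sigma^{(j)}/\rho_\sigma$, so that $|m_j|\le\sigma^{-j}$. Let $F=\sum_aF_az^a$ be a power series in $M$ variables with $\sum_a|F_a|\sigma^{-\|a\|_1}<\infty$. Then
$$F(-\partial)\rho_\sigma^{\otimes M}(y)=\rho_\sigma^{\otimes M}(y)\,\langle F\rangle_y,\qquad\langle F\rangle_y:=\sum_aF_a\prod_pm_{a_p}(y_p).\tag{2}$$
This function is continuous and integrable, and its Fourier transform is $F(i\xi)\prod_p\hat\rho(\sigma\xi_p)$.

From now on, $A\ge1$ is a large constant depending only on $\beta$.

## 5 TAS-B: Arbitrary Blur

For $\theta=(\theta_a)_{a\in\mathbb N^2}$ with $\sum_a|\theta_a|(20A)^{-\|a\|_1}<\infty$, define
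$$K_\theta=e^{c_0\theta_0}\exp\Big(\sum_{a\ne0}\theta_a(-\ell\partial)^a\Big)\rho_{20A\ell}^{\otimes2},$$
and use its restriction to $\mathbb Z^2$ as a kernel. Call $\theta$ good if $|\theta_a|\le A2^{\|a\|_1}$ for all $a$. By Chebyshev's inequality, a Gaussian $\theta$ fails this with probability at most $2/A^2\le\beta/2$.

The next lemma, proved in Appendix B, extends the additivity of Gaussian blur [1, Lemma 1] to all filters.

**Lemma 2.** *Let $\theta$ be good.*

1. *$K_\theta$ lies between $\frac12$ and $\frac32$ times $e^{c_0\theta_0}\rho_{20A\ell}^{\otimes2}$, and $\sum_uK_\theta(u)=e^{c_0\theta_0}$.*
2. *If $k$ satisfies (A1), then $K_\theta*k=K_{\theta+v^B}$, where $v^B$ depends only on $k$ and $\|v^B\|^2\le\frac32t^2$.*

## 6 TAS-N: Arbitrary Stationary Noise

The smoothing noise must absorb the attack noise after it has been blurred by $K_\theta$. The blurred field has dependence of unbounded range, so we randomize cumulants at all distances.

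### 6.1 Noise with Free Cumulants

We construct random fields in $(\mathbb R^D)^{\mathbb B}$, where $D$ is the number of output pixels per block. A *path* of length $j\ge1$ is any tuple $\mathbf b=(b_1,\dots,b_j)\in\mathbb B^j$. In sums over paths, $j$ denotes the length. Put
$$\omega(\mathbf b)=\prod_{i<j}(1+|b_{i+1}-b_i|)^{-3},\qquad z_{\mathbf b}=z_{b_1}\otimes\dots\otimes z_{b_j}.$$
Since $\sum_{u\in\mathbb Z^2}(1+|u|)^{-3}<5$, the paths of length $j$ satisfy
$$\sum_{b_1=0}\omega(\mathbf b)\le5^{j-1},\qquad\sum_{\mathbf b\text{ visits }0}\omega(\mathbf b)\le j5^{j-1}.\tag{3}$$

The parameter $\theta$ consists of one tensor $\theta_{\mathbf b}\in(\mathbb R^D)^{\otimes j}$ for each path with $b_1=0$. We extend it to all paths by translation. Fix $\tau>0$ and set $\sigma=C_2A\tau\sqrt D$, where $C_2$ is a large absolute constant. Define $N_\theta$ by
$$\mathbb Ee^{i\langle\xi,N_\theta\rangle}=e^{\Psi_\theta(i\xi)}\prod_p\hat\rho(\sigma\xi_p),\qquad\Psi_\theta(z)=\sum_{\mathbf b}\tau^j\omega(\mathbf b)^2\langle\theta_{\mathbf b},z_{\mathbf b}\rangle.\tag{4}$$
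The right side is taken to be zero outside the cube $\|\xi\|_\infty\le1/\sigma$. The field $N_\theta$ exists when the series converges absolutely on this cube and (4) is a characteristic function.

Let $\|T\|_{\rm inj}$ be the maximum of $\langle T,e_1\otimes\dots\otimes e_j\rangle$ over real unit vectors $e_i$. Call $\theta$ good if
$$\|\theta_{\mathbf b}\|_{\rm inj}\le A^j\sqrt{D/\omega(\mathbf b)}\quad\text{for all }\mathbf b.$$
The following lemma resolves (C2).

**Lemma 3.** *A Gaussian $\theta$ is good with probability at least $1-\beta/2$. For good $\theta$, the field $N_\theta$ exists, and each coordinate has second moment $O(\sigma^2)$ with an absolute constant.*

### 6.2 Adding Noise Shifts the Parameter

For a linear map $(Hx)_c=\sum_bH_{c-b}x_b$ from $\mathbb R^\Lambda$ to $(\mathbb R^D)^{\mathbb B}$, put
$$[H]=\sum_{u\in\mathbb B}(1+|u|)^{18}\|H_u\|_{\rm op}.$$

**Lemma 4.** *Let $\delta$ satisfy (A2) and $\mathbb Ee^{\|\delta_b\|/s}\le2$. There are an absolute constant $C_1$ and real tensors $T_{\mathbf c}$, invariant under translation of the path $\mathbf c$, such that*
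$$\|T_{\mathbf c}\|\le(C_1s[H])^j\omega(\mathbf c)^3,\qquad\mathbb Ee^{\langle z,H\delta\rangle}=\exp\sum_{\mathbf c}\langle T_{\mathbf c},z_{\mathbf c}\rangle$$
*for all complex $z$ with $\max_c\|z_c\|\le1/(10C_1s[H])$.*

Lemmas 3 and 4 are proved in Appendix C.

**Corollary 1.** *Suppose also that $C_1s[H]\le t\tau/3$ with $t\le1$. Then there is $v^N$ with $\|v^N\|\le t/2$ such that, for all good $\theta$, the independent sum $H\delta+N_\theta$ has the law of $N_{\theta+v^N}$.*

*Proof.* The function (4) vanishes unless $\|\xi_c\|\le\sqrt D/\sigma=1/(C_2A\tau)$ for all $c$. Lemma 4 applies in this range. Multiplying characteristic functions gives the claim with $v^N_{\mathbf c}=T_{\mathbf c}/(\tau^j\omega(\mathbf c)^2)$. By (3),
$$\|v^N\|^2\le\sum_{j\ge1}5^{j-1}(t/3)^{2j}\le t^2/4.\qquad\square$$

### 6.3 Composition of Blur and Noise

*Proof of Theorem 1.* Take $D=(w/\ell)^2$, $H_\theta x=(K_{\theta^B}*x)|_{\Lambda_\ell}$ and $S_\theta(x)=H_\theta x+N_{\theta^N}$. Let $\mathcal G$ be the event that both parameters are good. Lemma 2 gives the bounds on $K$.

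We next bound $[H_\theta]$ on $\mathcal G$. Only kernel offsets of size at least $(|u|-1)\ell$ contribute to the matrix $(H_\theta)_u$. Its row sums are therefore $O((1+|u|)^{-22})$. Within a column the offsets lie in one coset of $\ell\mathbb Z^2$, so its column sums are $O(\ell^{-2}(1+|u|)^{-22})$. The Schur test gives $[H_\theta]\le C_3/\ell$ with $C_3=C_3(\beta,c_0)$.

Choose $\tau=3C_1C_3rw/\ell$. Then $\sigma=O(r(w/\ell)^2)$, and Lemma 3 gives the bound on $N$. Apply Lemma 2, and Corollary 1 with $s=trw$. For $\theta\in\mathcal G$,
$$S_\theta(k*x+\delta)=(K_{\theta^B+v^B}*x)|_{\Lambda_\ell}+H_\theta\delta+N_{\theta^N}\ \overset{\rm law}=\ S_{(\theta^B+v^B,\ \theta^N+v^N(\theta^B))}(x).$$
Set $v^N(\theta^B)=0$ when $\theta^B$ is not good. The squared cost is at most $\frac32t^2+\frac14t^2<2t^2$, so Theorem 2 gives (1).

For the last assertion, take $H$ to be the identity, $D=w^2$ and $\tau=3C_1rw$. $\square$

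### 6.4 Discussion

**Guarantee for individual noise realizations.** Inequality (1) averages over $\delta$. Some extra Gaussian noise makes the bound hold for almost all realizations.

**Theorem 3.** *Let $L\ge1$ be an integer, and add independent Gaussian noise of standard deviation $L\sigma$ to each coordinate of $N$. Then (1) still holds. Moreover, if $\|\delta_b\|\le rw$ almost surely, then for all $\Delta>0$,*
$$\mathbb P_\delta\Big(q(y|\phi(x,\alpha))\le\mathbb E_\delta\,q(y|\phi(x,\alpha))-\Delta\Big)\le e^{1-2L\Delta^2}.$$

Thus, if the right side of (1) is at least $\frac12+\Delta$, then $g(\phi(x,\alpha))=y$ except with probability $e^{1-2L\Delta^2}$.

**Computation.** The blur is an explicit Fourier multiplier. The noise is defined only through (4), but it too can be generated efficiently.

**Lemma 5.** *If $\ell=w$, the field $N$ can be sampled exactly in expected time $O(|\Lambda_\ell|)$, counting real arithmetic and elementary random draws at unit cost.*

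Both results are proved in Appendix D.

## 7 Limits of Smoothing Distributions

We now allow $S$ to be any randomized map from $\mathbb R^\Lambda$ to itself, including nonlinear and input-dependent ones. Its *distortion* is
$$\operatorname{dist}(S)=\sup_x\big(\mathbb E\|S(x)-x\|^2/d\big)^{1/2}.$$
Fix a confidence level $p_0<1$. We say that $S$ *certifies* a class of attacks if $q(y|x)\ge p_0$ implies $\mathbb E_\delta\,q(y|\phi(x,\alpha))\ge\frac12$ for all $h,x,y$ and all $\alpha$ in the class. Theorem 1 achieves this with $p_0=0.95$ and $\beta=10^{-3}$.

**Theorem 4.** *Let $S_n$ be a smoothing of $n\times n$ images, and let $n\to\infty$ through multiples of $w$.*

**(a)** *If every $S_n$ certifies the noise attacks of severity $1$, then $\liminf\operatorname{dist}(S_n)\ge c(p_0)\,rw^2$, where $c(p_0)>0$.*

**(b)** *Under the same hypothesis, for every $\lambda>0$,*
$$\sup_x\frac1d\sum_p\mathbb Ee^{\lambda|S_n(x)_p-x_p|}\to\infty.$$

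**(c)** *Consider attacks in which the $\delta_p\in\{\pm r\}$ are independent and $\mathbb P(\delta_p=r)$ is a function of $x_p$. If every $S_n$ certifies these, then $\operatorname{dist}(S_n)\to\infty$.*

**(d)** *Let $\ell\ge3$, and let $K$ be a random kernel that almost surely has nonzero sum and exponentially decaying tails. Then, for some $n$, the smoothing $x\mapsto K*x$ does not certify the filters of severity $1$.*

The proof is in Appendix E. Part (a) matches the last assertion of Theorem 1. The cost is linear in the number $w^2$ of dependent pixels, whereas an $\ell_\infty$ attack on $w^2$ pixels costs only the square root.

Part (b) excludes Gaussian, Laplace, uniform and exponential noise of bounded scale, with any dependence between pixels. Part (c) shows that Theorem 1 cannot extend to general signal-dependent noise. Part (d) excludes Gaussian blur with any distribution of the radius.

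## 8 Related Work

**Certified Robustness against Semantic Transformations.** TSS [1] and Fischer et al. [3] smooth over the parameters of a specified transformation, and DeformRS [5] smooths over pixel displacements. GSmooth [4] handles named families such as defocus blur through a learned surrogate, subject to its approximation error. Among white-box methods, Brückner and Lomuscio [6] verify linearly parameterized kernels. Mziou-Sallami and Adjed [7] cover all averaging kernels of a given size by relaxing to per-pixel intervals. Rusak et al. [10] study adversarially chosen, locally correlated noise laws empirically. We know of no earlier certificate for Definition 1 with distortion independent of the image size.

**Sources of the Techniques.** Theorem 2 is an instance of adaptive Gaussian composition [13]. That uncertainty in the noise level can hide a weak signal from arbitrarily many samples is known in signal detection [19]. Convolution factors of distributions are a classical subject [20], and band-limited perturbations of heavy-tailed densities are familiar from deconvolution lower bounds [22].

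Lemma 6 is a variant of the inductions of Shearer and Dobrushin, surveyed in [14]. Lemma 4 is a tensor-valued relative of the cumulant bounds in [15]. Corollary 1 resembles the domination of finitely dependent fields by product measures [21], with convolution in place of stochastic order. The proofs use results of Finner [16], Polyanskiy and Wu [17], and Frankl and Rödl [18], stated where needed.

## 9 Conclusion

For shift-invariant blur and stationary local noise, a certified defense needs to know only the spatial scale and strength of the attack. One smoothing distribution covers the whole class, with distortion independent of the image size. Making the constants practical, and handling clipping and quantization, remain open.

## A Proofs for the General Framework

### A.1 Proof of Theorem 2

By appending an unused coordinate to $\theta^N$, we may assume that $\|v^B\|^2+\|v^N(\theta^B)\|^2=\mu^2$ everywhere. With respect to the law of $\theta$, the law of $\gamma_\alpha(\theta)$ then has density $e^{W-\mu^2/2}$, where
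$$W=\langle v^B,\theta^B\rangle+\langle v^N(\theta^B-v^B),\theta^N\rangle.$$
Since $\|v^N\|$ is constant, $W\sim\mathcal N(0,\mu^2)$. The Neyman–Pearson lemma gives
$$\mathbb EF(\gamma_\alpha(\theta))\ge\Phi\big(\Phi^{-1}(\mathbb EF(\theta))-\mu\big)$$
for every measurable $F$ with values in $[0,1]$.

Take $F(\theta)=\mathbb P(h(S_\theta(x))=y)$ where $S_\theta$ is defined, and $F=0$ elsewhere. Conditioning on $\mathcal G$ changes each expectation by at most $\beta$. It turns them into $\mathbb E_\delta\,q(y|\phi(x,\alpha))$ and $q(y|x)$, respectively. $\square$

### A.2 Proof of Lemma 1

Let $\rho_0$ be the density proportional to $\operatorname{sinc}^{24}(y-\pi/4)+\operatorname{sinc}^{24}(y+\pi/4)$, where $\operatorname{sinc}y=\sin y/y$. It is even, with spectrum in $[-24,24]$. One of the two sines always has modulus at least $2^{-1/2}$, so $\rho_0$ is comparable to $(1+|y|)^{-24}$. In particular,
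$$\rho_0(y-u)\le C(1+|u|)^{24}\rho_0(y).$$

Take a Schwartz function $\chi$ with $\hat\chi=1$ on $[-24,24]$. Then $\rho_0^{(j)}=\rho_0^{(j-1)}*\chi'$, and the last display gives $\rho_0*|\chi'|\le C_0\rho_0$ for some $C_0$. By induction, $|\rho_0^{(j)}|\le C_0^j\rho_0$. Dilating $\rho_0$ by $\max(24,C_0)$ gives $\rho$. $\square$

## B Proofs for Blur

*Proof of Lemma 2.* For good $\theta$,
$$\sum_{a\ne0}|\theta_a|(20A)^{-\|a\|_1}\le A\big((1-\tfrac1{10A})^{-2}-1\big)<\tfrac14.$$
Since $e^{1/4}-1<\frac12$, formula (2) gives the two-sided bound. The spectrum of $K_\theta$ lies in $\|\xi\|_\infty\le1/(20A\ell)$, so Poisson summation gives $\sum_uK_\theta(u)=\hat K_\theta(0)=e^{c_0\theta_0}$.

Next, expand $\sum_uk_0(u)e^{\langle z,u\rangle}-1$ in powers of $\ell z$. By (A1), it has no constant term and its coefficients have $\ell_1$ norm at most $t/2$. This norm is submultiplicative, so the logarithmic series gives
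$$\sum_uk_0(u)e^{\langle z,u\rangle}=\exp\sum_{a\ne0}v_a^B(\ell z)^a\quad\text{for }\|z\|_\infty\le1/\ell,$$
with $\sum_{a\ne0}|v^B_a|\le-\ln(1-t/2)\le t\ln2$. Put $v^B_0=c/c_0$. Then $\|v^B\|^2\le(1+\ln^22)t^2\le\frac32t^2$.

The continuous functions $\sum_uk(u)K_\theta(\cdot-u)$ and $K_{\theta+v^B}$ have the same Fourier transform. They therefore agree on $\mathbb R^2$, and in particular on $\mathbb Z^2$. $\square$

## C Proofs for Noise

### C.1 Auxiliary Lemma

**Lemma 6.** *Let $f_i$ be random elements of a commutative unital Banach algebra, indexed by the vertices of a finite graph. Suppose that disjoint vertex sets with no edge between them index independent families. Suppose also that there are $u_i\ge0$ and $\pi_i\in[0,1)$ such that, with $\kappa_i=\frac{1+\pi_i}{1-\pi_i}$,*
$$\mathbb E\prod_{i\in J}\|f_i\|\le\prod_{i\in J}u_i\quad\text{for all }J,\qquad u_i\prod_{l\sim i}\kappa_l\le\pi_i\quad\text{for all }i.$$
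*Then every $Z(U)=\mathbb E\prod_{i\in U}(1+f_i)$ is invertible, and $\|Z(U\cup\{i\})Z(U)^{-1}-1\|\le\pi_i$ for $i\notin U$.*

*Proof.* For disjoint $J$ and $U$, let $Z(J;U)=\mathbb E\prod_Jf_i\prod_U(1+f_i)$. We show by induction on $|U|$ that $Z(U)$ is invertible and that, for all $J$,
$$\|Z(J;U)Z(U)^{-1}\|\le B(J,U):=\prod_{i\in J}u_i\prod_{l\in U,\ l\sim J}\kappa_l.\tag{5}$$
The case $J=\{i\}$ of (5) is the stated bound. It implies that $Z(U\cup\{i\})$ is invertible, with $\|Z(U)Z(U\cup\{i\})^{-1}\|\le(1-\pi_i)^{-1}$.

If no vertex of $U$ is adjacent to $J$, then (5) follows from independence. Otherwise choose such a vertex $l$, and put $U'=U\setminus\{l\}$. Then $Z(J;U)=Z(J;U')+Z(J\cup\{l\};U')$, and $B(J\cup\{l\},U')\le\pi_lB(J,U')$. By induction,
$$\|Z(J;U)Z(U')^{-1}\|\le(1+\pi_l)B(J,U').$$
Multiplying by $Z(U')Z(U)^{-1}$ gives (5). $\square$

### C.2 Proof of Lemma 3

*Step 1: the good event.* The unit sphere of $\mathbb R^D$ has a $\frac1{2j}$-net of size at most $(5j)^D$. The injective norm is at most twice the maximum over $j$-tuples from this net. Hence the condition on $\theta_{\mathbf b}$ fails with probability at most
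$$2(5j)^{jD}\exp\Big(-\frac{A^{2j}D}{8\omega(\mathbf b)}\Big)\le\frac{32\,\omega(\mathbf b)}{A^{2j}}$$
for large $A$. By (3), these bounds sum to at most $\beta/2$ for large $A$.

*Step 2: a signed density.* Fix a good $\theta$, and put $\varepsilon=50/C_2$. Let $X_{\mathbf b}(z)$ be the term of $\Psi_\theta$ indexed by $\mathbf b$. Splitting vectors into real and imaginary parts shows that the complex injective norm is at most $2^{j/2}$ times the real one. Therefore
$$|X_{\mathbf b}(z)|\le\sqrt D\,\varepsilon^j\omega(\mathbf b)^{3/2}\quad\text{for }\|z\|_\infty\le6/\sigma.$$
By (3), $\Psi_\theta$ converges uniformly on this polydisc. So the Taylor series of $e^{\Psi_\theta}$ converges absolutely for $\|z\|_\infty\le5/\sigma$.

By (2), the function $\prod_p\rho_\sigma(y_p)\langle e^{\Psi_\theta}\rangle_y$ has Fourier transform (4) and integral $1$. It remains to show that $\langle e^{\Psi_\theta}\rangle_y\ge0$.

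*Step 3: a probabilistic representation.* Fix $y$. Let $\zeta_p=(5/\sigma)e^{i\vartheta_p}$, where the angles $\vartheta_p\in[0,2\pi)$ are independent with densities
$$\frac1{2\pi}\Big(1+2\sum_{j\ge1}m_j(y_p)(\sigma/5)^j\cos j\vartheta\Big)\ \ge\ \frac1{4\pi}.$$
Then $\mathbb E\zeta_p^j=m_j(y_p)$, so $\langle e^{\Psi_\theta}\rangle_y=\mathbb Ee^{\Psi_\theta(\zeta)}$. Likewise, every real entire function of $\zeta$ has real expectation.

Using quantile maps, we can write $\zeta$ as a $(26/\sigma)$-Lipschitz function of a standard Gaussian vector. Since $\|\zeta_b\|=5\sqrt D/\sigma$, the variable $X_{\mathbf b}(\zeta)$ is a function of that vector with Lipschitz constant at most
$$\tau^j\,\omega(\mathbf b)^{3/2}\,2^{j/2}A^j\sqrt D\cdot j\Big(\frac{5\sqrt D}\sigma\Big)^{j-1}\frac{26}\sigma\ \le\ \varepsilon^j\omega(\mathbf b)^{3/2}.$$
The factor $\sqrt D$ of Step 2 has disappeared. This is what gives the optimal dependence on $w$.

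*Step 4: positivity.* Put
$$f_{\mathbf b}=e^{X_{\mathbf b}(\zeta)-\mathbb EX_{\mathbf b}(\zeta)}-1,\qquad\pi_{\mathbf b}=\omega(\mathbf b)/20^j.$$
Let $X$ be an $a$-Lipschitz function of a standard Gaussian vector, and let $m\ge1$ satisfy $a\sqrt m\le1$. Gaussian concentration and the bound $|e^z-1|\le|z|e^{|z|}$ give $\|e^{X-\mathbb EX}-1\|_{L^m}\le Ca\sqrt m$, with $C$ absolute. Hence
$$\|f_{\mathbf b}\|_{L^{1/\pi_{\mathbf b}}}\le u_{\mathbf b}:=C(\sqrt{20}\,\varepsilon)^j\omega(\mathbf b).$$
By (3), the numbers $\pi_{\mathbf b}$ of the paths visiting any one block sum to less than $1/10$.

Finner's inequality [16] concerns functions $f_i$ of independent variables. It states that $\mathbb E\prod|f_i|\le\prod\|f_i\|_{L^{1/\pi_i}}$, provided that for each variable the $\pi_i$ of the functions depending on it sum to at most $1$. This gives the first inequality required in Lemma 6.

Join two paths when they share a block. Then $\prod_{\mathbf c\sim\mathbf b}\kappa_{\mathbf c}\le e^{3j/10}$, so the second inequality holds when $C_2$ is large.

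By Lemma 6, for every finite set $U$ of paths, $Z(U)$ is a product of real factors, each at distance less than $1$ from $1$. So $Z(U)>0$. The means $\mathbb EX_{\mathbf b}(\zeta)$ are real, and thus $\mathbb E\exp\sum_UX_{\mathbf b}(\zeta)>0$. Let $U$ increase to the set of all paths. Uniform convergence gives $\langle e^{\Psi_\theta}\rangle_y\ge0$.

*Step 5: second moments.* Differentiating (4) at $0$ shows that coordinate $p$ of a block has second moment
$$\sigma^2\int y^2\rho(y)\,dy+2\tau^2\theta_{(0,0)}[p,p]+\tau^2\theta_{(0)}[p]^2.$$
For good $\theta$, the last two terms are at most $3\tau^2A^2D\le\sigma^2$ in total. $\square$

### C.3 Proof of Lemma 4

*Step 1: an algebra of power series.* Consider real power series $F$ in $z=(z_b)_{b\in\mathbb B}$, where each $z_b$ has $w^2$ coordinates. For a multiset $a$ of blocks, let $F_a$ be the part of $F$ whose degree in each $z_b$ is the multiplicity of $b$ in $a$. Let $\|F_a\|$ be the least norm of a tensor $T$ with $F_a=\langle T,z_{\mathbf b}\rangle$, where $\mathbf b$ is any ordering of $a$.

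With $R=1/(500s)$, set $\|F\|_R=\sum_aR^{\#a}\|F_a\|$. Since $\|T\otimes T'\|=\|T\|\|T'\|$, the series of finite norm form a commutative Banach algebra. Evaluation at any complex $z$ with $\max_b\|z_b\|\le R$ is a continuous homomorphism.

*Step 2: the logarithm.* Let $f_b=e^{\langle z_b,\delta_b\rangle}-1$. By convexity,
$$\|f_b\|_R\le e^{R\|\delta_b\|}-1\le\tfrac9{500}\,e^{\|\delta_b\|/(9s)}.$$
So $\|f_b\|_R$ has $L^9$ norm at most $1/50$.

The adjacency graph has degree at most $8$, so it has a proper $9$-coloring. Blocks of one color are independent by (A2). Hölder's inequality across the colors gives $\mathbb E\prod_J\|f_b\|_R\le50^{-|J|}$. Since $(21/19)^8/50<1/20$, Lemma 6 applies with $\pi_b=1/20$.

Thus $M_V=\mathbb E\exp\sum_{b\in V}\langle z_b,\delta_b\rangle$ is a product of $|V|$ factors, each within $1/20$ of $1$. It follows that $\|\log M_V\|_R\le|V|$.

*Step 3: locality.* Let $a$ be a multiset of size $j$ with support $V$. Setting the other variables to zero shows that $(\log M_{\mathbb B})_a=(\log M_V)_a$. This component therefore has norm at most $jR^{-j}\le(1000s)^j$. It vanishes if $V$ is disconnected, because $M_V$ then factorizes.

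If $V$ is connected, depth-first search gives an ordering $\mathbf b$ of $a$ with $\sum_i|b_{i+1}-b_i|\le2j$. Divide the component equally among all such orderings, using the unique tensors of least norm. We obtain
$$\log M_{\mathbb B}=\sum_{\mathbf b}\langle T^0_{\mathbf b},z_{\mathbf b}\rangle,\qquad\|T_{\mathbf b}^0\|\le(1000s)^j.$$
The tensors $T^0_{\mathbf b}$ are translation invariant, and vanish unless the total step length of $\mathbf b$ is at most $2j$.

*Step 4: filtering.* Substituting $H^{\mathsf T}z$ for $z$ gives the tensors
$$T_{\mathbf c}=\sum_{\mathbf b}(H_{c_1-b_1}\otimes\dots\otimes H_{c_j-b_j})T^0_{\mathbf b}.$$
By the triangle inequality,
$$1+|c_{i+1}-c_i|\le(1+|c_{i+1}-b_{i+1}|)(1+|b_{i+1}-b_i|)(1+|c_i-b_i|).$$
Hence $\omega(\mathbf c)^{-3}\le e^{18j}\prod_i(1+|c_i-b_i|)^{18}$ whenever $T^0_{\mathbf b}\ne0$. Summing over $\mathbf b$ gives the bound on $\|T_{\mathbf c}\|$, with $C_1=1000e^{18}$.

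In the stated range of $z$ we have $\max_b\|(H^{\mathsf T}z)_b\|\le R$, and all the series converge absolutely. This justifies the substitution. $\square$

## D Proofs for Concentration and Sampling

### D.1 Proof of Theorem 3

The extra noise can be regarded as part of the base classifier, so (1) persists. Let $U$ be the indicator of the event in the theorem, let $\pi=\mathbb P(U=1)$, and let $Y=S(\phi(x,\alpha))$. Pinsker's inequality gives the mutual information bound
$$I(U;Y)\ge\pi\,\mathrm{KL}(P_{Y|U=1}\,\|\,P_Y)\ge2\pi\Delta^2.$$
The entropy of $U$ is at most $\pi\ln(e/\pi)$. It therefore suffices to prove that $I(U;Y)\le I(U;\delta)/L$.

*Reduction to erasures.* Let $\tilde\delta$ be $\delta$ plus white Gaussian noise of standard deviation $40Lrw$. Our choices give $\sigma\ge40rw\|H_\theta\|_{\rm op}$ on $\mathcal G$. So $Y$ can be simulated from $\tilde\delta$, and $I(U;Y)\le I(U;\tilde\delta)$.

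Any two output laws of the channel $\delta_b\mapsto\tilde\delta_b$ are within total variation $\eta=1/(40L)$. By [17, Theorem 1 and (24)], this implies
$$I(U;W,\tilde\delta_b)\le(1-\eta)I(U;W)+\eta I(U;W,\delta_b)$$
whenever $(U,W)\to\delta_b\to\tilde\delta_b$ is a Markov chain. Applying this one block at a time gives $I(U;\tilde\delta)\le\mathbb E_VI(U;\delta_V)$, where $V$ contains each block independently with probability $\eta$.

*Separated copies of $V$.* We use the Widom–Rowlinson model. Color the blocks with $0,1,\dots,L$ so that adjacent blocks never have different nonzero colors. Draw such a coloring with probability proportional to $\lambda^{\#\text{nonzero}}$, where $\lambda=1/(20L)$. Let $V_i$ be the set of blocks of color $i\ge1$.

Condition on $V_i\setminus\{b\}$. Each neighbor of $b$ has a color outside $\{0,i\}$ with probability at most $L\lambda=1/20$. When none does, $b$ has color $i$ with probability at least $\lambda/(1+L\lambda)$. Hence $b\in V_i$ with conditional probability at least $0.6\lambda/1.05\ge\eta$. It follows that $V_i$ stochastically dominates $V$.

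Given the coloring, $\delta_{V_1},\dots,\delta_{V_L}$ are independent by (A2). Therefore
$$L\,\mathbb E_VI(U;\delta_V)\le\mathbb E\sum_iI(U;\delta_{V_i})\le I(U;\delta).\qquad\square$$

### D.2 Proof of Lemma 5

Here $D=1$, so blocks are single sites. The conditioned $\theta_{\mathbf b}$ are independent truncated Gaussians, which we draw on demand and store. Rescale so that $\sigma=1$. Let $\Psi_V$ be the sum of the terms of $\Psi_\theta$ whose paths stay in $V$. By (2) and (4), the marginal density on $V$ is $\prod_{p\in V}\rho(y_p)\langle e^{\Psi_V}\rangle_y$.

*Random monomials.* Call a monomial $cz^a$ *small* if $|c|2^{\|a\|_1}\le1$. For a site $p\notin V$, draw a path $\mathbf b$ and an index $i$ with $b_i=p$, with probability $\omega(\mathbf b)100^{-j}/\lambda$. The normalizing constant satisfies $\lambda\le1/80$, and the draw is a random walk of random length.

If the path leaves $V\cup\{p\}$, let $\Gamma_0=0$. Otherwise let $\Gamma_0$ be $X_{\mathbf b}$ divided by $\omega(\mathbf b)100^{-j}$ and by the number of visits to $p$. Then $\Gamma_0$ is small if $C_2\ge200$, and $\Psi_{V\cup\{p\}}-\Psi_V=\lambda\mathbb E\Gamma_0$.

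Let $\Gamma$ be a product of independent copies of $\Gamma_0$, whose number is Poisson$(\lambda)$ conditioned to be positive. Then $\Gamma$ is small, its mean degree is at most $2$, and
$$e^{\Psi_{V\cup\{p\}}-\Psi_V}=1+\kappa\,\mathbb E\Gamma,\qquad\kappa=e^\lambda-1\le1/70.$$
The ratio $R_V(F)=\langle Fe^{\Psi_V}\rangle_y/\langle e^{\Psi_V}\rangle_y$ therefore satisfies
$$R_{V\cup\{p\}}(F)=\frac{R_V(F)+\kappa\,\mathbb ER_V(F\Gamma)}{1+\kappa\,\mathbb ER_V(\Gamma)}.\tag{6}$$

*An unbiased estimator.* For a monomial $F=cz^a$ and a set $W$ of sites, define $\tilde R_W(F)$ recursively. If no variable of $F$ lies in $W$, return $\langle F\rangle_y$. Otherwise choose such a variable $p$, put $V=W\setminus\{p\}$, and proceed with independent draws:

1. Let $F'=F$ with probability $1/(1+\kappa)$, and $F'=F\Gamma$ otherwise.
2. Draw $J$ with $\mathbb P(J=i)=(1-\kappa)\kappa^i$, and copies $\Gamma_1,\dots,\Gamma_J$ of $\Gamma$.
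3. Return $\frac{1+\kappa}{1-\kappa}\,\tilde R_V(F')\prod_{i\le J}(-\tilde R_V(\Gamma_i))$.

Induction on $|W|$ shows that $|\tilde R_W(F)|\le|c|2^m$, where $m$ counts the variables of $F$ in $W$. The same induction, with the denominator of (6) expanded as a geometric series, shows that $\langle e^{\Psi_W}\rangle_y>0$ and that the estimator is unbiased.

Each nonterminal call removes one variable and creates fewer than $1/10$ new ones on average, with exponential tails. The recursion is thus dominated by a subcritical branching process. Its cost is polynomial in the size of that process, and hence $O(1)$ in expectation for the input $\Gamma$.

*Sampling.* Visit the sites in order, and let $V$ be the set of sites before $p$. The conditional density of $y_p$ is $\rho(y_p)(1+\kappa\,\mathbb ER_V(\Gamma))$. Propose $y_p\sim\rho$ and accept it with probability $(1+\kappa\tilde R_V(\Gamma))/2$. This is exact rejection sampling with acceptance rate $\frac12$. $\square$

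## E Proofs for the Lower Bounds

Put $\eta=1-p_0$. Any Borel set can be a decision region. So, if $S$ certifies $\alpha$, every Borel set $E$ satisfies
$$\mathbb P(S(\phi(x,\alpha))\in E)\le\frac12+\frac{\mathbb P(S(x)\in E)}{2\eta}.\tag{7}$$
Indeed, if $\mathbb P(S(x)\in E)\le\eta$, the certificate applies to the complement of $E$. Otherwise the right side exceeds $1$.

### E.1 The Limiting Noise Law

Let $D=w^2$. For (a) and (b), we may pass to a subsequence along which $\operatorname{dist}(S_n)\le\sigma$ for some finite $\sigma$.

Draw $X$ uniformly from $[-rn^3,rn^3]^\Lambda$ and put $N=S_n(X)-X$. Let $\delta$ be an attack noise with $\|\delta\|_\infty\le r$, independent of $X$ and $N$. The pairs $(\delta,X+\delta)$ and $(\delta,X)$ are within total variation $1/n$. Applying (7) to $E+X$ and averaging gives
$$\mathbb P(N+\delta\in E)\le\frac12+\frac{\mathbb P(N\in E)}{2\eta}+\frac1n.\tag{8}$$

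Let $\nu_n$ be the empirical distribution of the blocks of $N$, a random probability measure on $\mathbb R^D$. Since $\mathbb E\int\|y\|^2d\nu_n\le D\sigma^2$, a subsequence converges in law to a random measure $\nu$ obeying the same bound. We claim that
$$\mathbb P\big(\hat\nu(\xi)=0\text{ for all }\xi\text{ with }\langle\xi,v\rangle=\pi/2\big)\ge\eta\qquad\text{whenever }\|v\|_\infty\le r/2.\tag{9}$$

Take $\delta_b=\pm v$ with independent fair signs. This attack has severity at most $1$. If $\langle\xi,v\rangle=\pi/2$, the empirical characteristic function of the blocks of $N+\delta$ at $\xi$ has mean $0$ and variance $1/|\mathbb B|$.

Fix finitely many such $\xi$ and some $\varepsilon>0$. By (8), with probability at least $\eta-o(1)$, we have $|\hat\nu_n(\xi)|\le\varepsilon$ at all of them. This condition is closed, so it holds for $\nu$ with probability at least $\eta$. Letting $\varepsilon\to0$ and exhausting a countable dense subset of the hyperplane proves (9).

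### E.2 Proof of Theorem 4(a)

We use the following case of the two-family theorem of Frankl and Rödl [18].

> There is $\varepsilon_1>0$ such that, if $l$ is an integer with $0.05D\le l\le0.45D$, and families $\mathcal F,\mathcal H$ of subsets of $\{1,\dots,D\}$ satisfy $|F\cap G|\ne l$ for all $F\in\mathcal F$ and $G\in\mathcal H$, then $|\mathcal F||\mathcal H|\le(4-\varepsilon_1)^D$.

First take $v=(r/2)e_1$ in (9). Since $\cos u\ge1-u^2/2$, we get $D\sigma^2\ge2\eta r^2/\pi^2$. This proves (a) for bounded $D$, so we may assume that $D$ is large in terms of $\eta$.

Apply (9) to $v=(r/2)\mathbf 1_G$ for all subsets $G$. By averaging and Markov's inequality, some realization $\nu$ has both of the following properties:

- $\int\|y\|^2d\nu\le2D\sigma^2/\eta$.
- For at least $\eta2^{D-1}$ sets $G$, the function $\hat\nu$ vanishes on the hyperplane $\sum_{p\in G}\xi_p=\pi/r$.

Call this family of sets $\mathcal H_0$. We show next that $\hat\nu$ cannot have too many zeros. Put $m=\lceil D/10\rceil$ and $a=\pi/(rm)$. For a subset $J$, define
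$$P(J)=\int\prod_{p\in J}\sin^2\frac{ay_p}2\prod_{p\notin J}\cos^2\frac{ay_p}2\,d\nu(y).$$
Expanding the product gives
$$P(J)=4^{-D}\sum_{F,F_0}(-1)^{|J\cap F|+|J\cap F_0|}\,\hat\nu\big(a(\mathbf 1_F-\mathbf 1_{F_0})\big).\tag{10}$$
The numbers $P(J)$ form a probability distribution, under which the mean of $|J|$ is at most
$$\frac{a^2}4\int\|y\|^2d\nu\le\frac{50\pi^2\sigma^2}{\eta r^2D}.$$

Let $\varepsilon>0$ be a small absolute constant, and let $\varepsilon'$ be its binary entropy. Suppose that $\sigma\le\sqrt{\varepsilon\eta}\,rD/(10\pi)$. Then the mean of $|J|$ is at most $\varepsilon D/2$, so half the mass lies on sets of size at most $\varepsilon D$. There are at most $2^{\varepsilon'D}$ such sets. Hence some $J$ has $P(J)\ge2^{-\varepsilon'D-1}$. By (10), at least this fraction of the pairs $(F,F_0)$ give a nonzero value of $\hat\nu$.

By Hoeffding's inequality, at most a fraction $e^{-D/50}$ of the sets $F_0$ have size above $0.6D$. So there is $F_0$ with $|F_0|\le0.6D$ such that
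$$\mathcal F=\{F:\hat\nu(a(\mathbf 1_F-\mathbf 1_{F_0}))\ne0\}$$
has size at least $2^{(1-\varepsilon')D-2}$.

All but an exponentially small fraction of the sets $G$ satisfy $|F_0\cap G|\le D/3$. By pigeonholing, there are $l_0\le D/3$ and $\mathcal H\subseteq\mathcal H_0$ with $|\mathcal H|\ge\eta2^D/(4D)$ such that $|F_0\cap G|=l_0$ for all $G\in\mathcal H$.

If $F\in\mathcal F$ and $G\in\mathcal H$ had $|F\cap G|=l_0+m$, then $a(\mathbf 1_F-\mathbf 1_{F_0})$ would lie on the hyperplane of $G$, where $\hat\nu$ vanishes. So the two families avoid the intersection size $l_0+m\in[0.1D,0.45D]$. For small $\varepsilon$ and large $D$, their sizes contradict the Frankl–Rödl theorem. Thus $\sigma>\sqrt{\varepsilon\eta}\,rw^2/(10\pi)$. $\square$

### E.3 Proof of Theorem 4(b)

Suppose the exponential moments stay bounded along a subsequence. Then so does the distortion, and Section E.1 applies. By Fatou's lemma, $\int e^{\lambda|y_1|}d\nu<\infty$ almost surely. The function $u\mapsto\hat\nu(ue_1)$ is then real analytic and equals $1$ at $0$, so it has only countably many zeros.

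By (9), however, it vanishes at each $u\ge\pi/r$ with probability at least $\eta$. This contradicts Fubini's theorem. $\square$

### E.4 Proof of Theorem 4(c)

Fix an integer $J\ge2$. Let the pixels of $X$ be independent and uniform on the levels $2ru$, $u=0,\dots,J$. Their variance is $V=r^2J(J+2)/3$. For an output $Y$, let $\bar Y$ be $Y$ clipped to $[0,2rJ]$, and define a bounded vector $m\in\mathbb R^{J+1}$ by
$$m_u=\frac{J+1}d\sum_{p:\,X_p=2ru}\bar Y_p.$$
Given any subsequence of sizes, pass to a further one along which the law of $m$ for $Y=S_n(X)$ converges. Call the limit $Q$.

*The attacks.* Take nonzero numbers $f_0,\dots,f_{J-1}$ of alternating sign. Put $f_{-1}=f_J=0$ and $c_u=f_u-f_{u-1}$. The vectors $c$ obtained in this way fill an open subset of the hyperplane $\sum_uc_u=0$. By Fubini's theorem, we can choose $c$ so that the nonconstant vectors orthogonal to $c$ have $Q$-measure zero.

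Move a pixel at level $u$ up by $r$ with probability $|f_u|/|c_u|$, and down by $r$ otherwise. Call the result $X'$. The $c_u$ alternate in sign and $|c_u|=|f_u|+|f_{u-1}|$, so
$$\mathbb E[c_{X_p/(2r)}\mid X'_p]=0.$$
The pixels of $X$ are independent given $X'$ and $Y=S_n(X')$. Hence, under attack, $\langle c,m\rangle$ has mean $0$ and variance $O(1/d)$.

*Applying the certificate.* Fix $\varepsilon>0$. Consider the closed set of vectors $m$ that satisfy $|\langle c,m\rangle|\le\varepsilon'$ and are at distance at least $\varepsilon$ from the constant vectors. Its $Q$-measure tends to $0$ as $\varepsilon'\to0$. Average (7) over $X$. It follows that, under attack, $m$ is within $\varepsilon$ of a constant vector with probability at least $\frac12-o(1)$.

On that event, $d^{-1}\sum_p(X_p-rJ)\bar Y_p=O(\varepsilon)$, with a constant depending only on $r$ and $J$. By the law of large numbers, up to an event of probability $o(1)$,
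$$\|Y-X\|^2/d\ \ge\ \|\bar Y-X\|^2/d\ \ge\ V-O(\varepsilon)-o(1).$$
Since $\|X'-X\|^2=r^2d$, we conclude that $\liminf\operatorname{dist}(S_n)\ge\sqrt{V/2}-r$. Now let $J\to\infty$. $\square$

### E.5 Proof of Theorem 4(d)

Suppose that the smoothing certifies these filters for every $n$. Let $\xi\in(\pi/2,\pi)$ be a rational multiple of $\pi$, and choose $n$ so that $x_p=\cos(\xi p_1)$ is periodic. Put $a=1/(2-2\cos\xi)$. The horizontal three-tap blur $k=(a,1-2a,a)$ has severity at most $1$ and satisfies $k*x=0$.

Taking $E=\{0\}$ in (7) gives $\mathbb P(\hat K(\xi,0)=0)\ge\eta$. This holds for infinitely many $\xi$. So, with probability at least $\eta$, the function $\hat K(\cdot,0)$ has infinitely many zeros in a bounded interval. But this function is almost surely real analytic and nonzero at $0$, a contradiction. $\square$
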